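# The Optimal Number of Group Tests for a Hypothesis on the Size of a Random Defective Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** A disjunctive group test reports whether a chosen pool contains a defective element. We ask how many tests are needed to decide, with error probability $\varepsilon=e^{-L}$, whether a population of size $t$ has at most $s$ or at least $s+c$ defectives. The bounds of D'yachkov, Polyanskii, Shchukin and Vorobyev for this problem differ by a factor of order $s/c$. For $s\to\infty$, $s=o(t)$ and $L=o(s)$, we find the optimal number of tests, with its leading constant, in three regimes. If $c^2=o(sL)$, it is $\min\{t,\,s\Lambda/\ln^22\}$ for non-adaptive strategies and $s\min\{\Lambda,\ln(t/s)\}/\ln2$ for adaptive ones, where $\Lambda=\ln(\frac sc(e^{L/c}-1))$. If $\varepsilon\to0$, $c=o(s)$ and $c^2\ge12sL$, it is $(12.35\ldots)\,s^2L/(c^2+8sL)$ for both kinds. If $\varepsilon\to0$ and the thresholds have a fixed ratio, we determine the exact error exponent of non-adaptive strategies.

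## I. Introduction

Group testing goes back to Dorfman [2], who observed that one assay of pooled blood samples can clear many people at once. In the abstract model a population contains an unknown set of defective elements, and a test of a pool is positive exactly when the pool meets this set. A strategy is adaptive if its pools may depend on earlier outcomes, and non-adaptive if they are all fixed in advance. This paper concerns the situation in which only the size of the defective set matters.

### A. Related work

The cost of *identifying* a random defective set non-adaptively is known with its leading constant, by work of Coja-Oghlan et al. [3] and of Bay, Price and Scarlett [4].

Less is known about learning its *size*. Thompson [7] studied the choice of pool size for estimating a proportion from disjoint pools. Non-adaptive estimation within a constant factor takes $\Theta(\log t)$ tests [8]. For adaptive estimation with relative error $\delta$, Bshouty et al. [9] left a gap between the orders $\delta^{-1}\ln(1/\varepsilon)$ and $\delta^{-2}\ln(1/\varepsilon)$.

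Three papers are closest to ours. D'yachkov, Polyanskii, Shchukin and Vorobyev [1] formulated the hypothesis test considered here and asked how to narrow the gap between their bounds. Ambainis, Belovs, Regev and de Wolf [10] found its adaptive complexity for constant error up to a logarithmic factor. Bshouty, Haddad-Zaknoon et al. [11] studied adaptive exact counting. For the analogue of exact counting with parity queries, Sağlam [12] proved a lower bound of order $s\ln(s/\varepsilon)$.

### B. Our contribution

We prove lower and upper bounds that agree up to a factor $1+o(1)$. The answer changes form when the gap $c$ is of order $\sqrt{s\ln(1/\varepsilon)}$.

For smaller gaps it is optimal to group the elements into buckets and count the buckets that are certainly defective. This improves the order of the upper bound in [1]. In a large population, adaptivity multiplies the number of tests by exactly $\ln2$.

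For larger gaps it is optimal to test disjoint pools and count the positive outcomes, as in the weight decision rule of [1]. Our converse covers all overlapping designs and all decision rules.

### C. Application

A size check is often proposed as a cheap step before identification. Let $t=s^\vartheta$ with $\vartheta>1$, and fix $\varepsilon$. Non-adaptive identification costs asymptotically $\max\{s\log_2(t/s),\,s\ln s/\ln^22\}$ tests [3]. By our result for $c=1$, checking whether there are at most $s$ defectives costs exactly the second term. The check is therefore cheaper to first order if and only if $\vartheta>1+1/\ln2$.

### D. Outline

Section II defines the model and Section III recalls known results. The theorems are stated in Section IV, compared with earlier bounds in Section V and proved in Section VI. Section VII lists what remains open.

## II. Problem Setup

### A. Notation

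We write $[t]=\{1,\dots,t\}$, and $f\sim g$ if $f/g\to1$. The binary divergence is
$$d(q\|q')=q\ln\frac q{q'}+(1-q)\ln\frac{1-q}{1-q'}.$$
A *Bernoulli set of density $p$* contains each element independently with probability $p$.

### B. Group testing model

Let $S\subseteq[t]$ be the defective set. A strategy tests pools $A_1,\dots,A_N\subseteq[t]$ and learns which of them meet $S$. In the non-adaptive case the pools are the rows of a binary $N\times t$ matrix. Strategies are deterministic unless stated otherwise.

### C. Hypothesis testing model

We use the model of [1]. After the tests, a decision rule accepts $H_0:|S|\le s_1$ or $H_1:|S|\ge s_2$. For $n\le s_1$ or $n\ge s_2$, let $e_n$ be the probability of a wrong decision when $S$ is a uniformly random $n$-set. The *universal error probability* is $\max_ne_n$. It equals the worst conditional error over all priors under which sets of equal size are equiprobable.

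**Definition 1.** $N^*$ is the least number of tests in a non-adaptive strategy with universal error probability at most $\varepsilon$. The same quantity for adaptive strategies is $N^*_{\rm ad}$.

Put $s=s_1$, $c=s_2-s_1\ge1$ and $L=\ln(1/\varepsilon)$. All limits are taken as $s\to\infty$, with $c,t,\varepsilon$ depending on $s$ and satisfying
$$c=O(s),\qquad s=o(t),\qquad \varepsilon\le1/3,\qquad L=o(s).\tag{1}$$

## III. Related Results

### A. Non-adaptive hypothesis testing

**Proposition 1** ([1]). *As $\varepsilon\to0$,*
$$N^*\ge\min\Big\{s\log_2\frac t{s_2},\ (1+o(1))\frac{sL}{c\ln2}\Big\}.$$
*Up to factors $1+o(1)$, the weight decision rule gives $N^*\le2\alpha^{2\alpha/(\alpha-1)}L/(\alpha-1)^2$ for $s_2=\alpha s$, $N^*\le2e^2s^2L/c^2$ for $c=o(s)$, and $N^*\le4s^2L$ for $c=1$.*

### B. Adaptive testing and counting

For constant error and large $t$, the randomized adaptive complexity is $\min\{s,1+s^2/c^2\}$ up to a logarithmic factor [10]. More is known about exact counting.

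**Proposition 2** ([11]). *A randomized adaptive strategy can determine the number $s$ of defectives with error probability $\varepsilon$ in $(1+o(1))s\log_2(s/\varepsilon)$ tests. If $t=s^{\omega(1)}$, then $(1-o(1))s\log_2(1/(2\varepsilon))$ tests are necessary.*

### C. Two standard tools

*Harris's inequality* [13] states that, for independent random variables, events that are all increasing or all decreasing occur together with probability at least the product of their probabilities. Consequently an increasing and a decreasing event are negatively correlated.

*Binary splitting* finds all defectives among $m\ge k$ objects, or stops after finding $k$ of them, in $k\log_2(m/k)+O(k)$ adaptive tests. One divides the objects into $k$ nearly equal groups and removes defectives from each group by binary search until it tests negative.

## IV. Main Results

### A. Three regimes

Let $x_*=1.5936\ldots$ be the positive root of $x=2(1-e^{-x})$. It maximizes $x^2/(e^x-1)$, and the maximum is $I=x_*(2-x_*)=0.6476\ldots$. Define
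$$C(\alpha)=\max_{x>0}\ \max_{e^{-\alpha x}\le q\le e^{-x}}\min\{d(q\|e^{-x}),\,d(q\|e^{-\alpha x})\},\qquad \Lambda=\ln\Big(\frac sc\big(e^{L/c}-1\big)\Big).$$
Thus $C(\alpha)$ is the largest Chernoff information of a single pool. Under (1) we consider the following regimes and values.

| Regime | Conditions | $N_0$ | $N_0^{\rm ad}$ |
|---|---|---|---|
| (a) | $\varepsilon\to0$, $s_2/s_1\to\alpha>1$ | $L/C(\alpha)$ | not treated |
| (b) | $\varepsilon\to0$, $c=o(s)$, $c^2\ge12sL$ | $\dfrac{8s^2L}{I\,(c^2+8sL)}$ | $N_0$ |
| (c) | $c^2=o(sL)$ | $\min\Big\{t,\dfrac{s\Lambda}{\ln^22}\Big\}$ | $\dfrac s{\ln2}\min\Big\{\Lambda,\ln\dfrac ts\Big\}$ |

### B. Lower bound on the number of tests

**Theorem 1.** *In regimes (a), (b) and (c) we have $N^*\ge(1-o(1))N_0$. In regimes (b) and (c) we also have $N^*_{\rm ad}\ge(1-o(1))N_0^{\rm ad}$.*

**Remark 1.** In regime (c) the proof uses only $e_{s_1}+e_{s_2}\le2\varepsilon$. By fixing the random seed, it applies to randomized strategies too.

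### C. Upper bound on the number of tests

**Theorem 2.** *In regimes (a), (b) and (c) we have $N^*\le(1+o(1))N_0$. In regimes (b) and (c) we also have $N^*_{\rm ad}\le(1+o(1))N_0^{\rm ad}$. In regimes (a) and (b), disjoint pools with the weight decision rule attain the bound.*

Hence $N^*\sim N_0$ and $N^*_{\rm ad}\sim N_0^{\rm ad}$ wherever these are defined. The case $c=1$ lies in regime (c) and has $\Lambda\sim\ln(s/\varepsilon)$, which gives the following.

**Corollary 1.** *Assume (1), $c=1$ and $t\ge s^2/\varepsilon$. Then*
$$N^*\sim\frac{s\ln(s/\varepsilon)}{\ln^22},\qquad N^*_{\rm ad}\sim s\log_2\frac s\varepsilon.$$

With Remark 1, this closes the gap of $s\log_2s$ in Proposition 2.

## V. Numerical Comparison

The table gives leading terms for non-adaptive testing when $\varepsilon\to0$ and $t$ is large. Constants are rounded.

| Parameters | Lower bound [1] | Upper bound [1] | $N^*$ |
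|---|---|---|---|
| $s_2=1.25s$ | $5.77L$ | $298L$ | $248L$ |
| $\sqrt{sL}\ll c\ll s$ | $1.44sL/c$ | $14.78s^2L/c^2$ | $12.35s^2L/c^2$ |
| $c^2=12sL$ | $0.42\sqrt{sL}$ | $1.23s$ | $0.62s$ |
| $c=\sqrt s$, $L\le\sqrt s$ | $1.44\sqrt s\,L$ | $14.78sL$ | $2.08s\ln L$ |
| $c=1$ | $1.44sL$ | $4s^2L$ | $2.08s(L+\ln s)$ |

## VI. Proofs of Main Results

Throughout, $\eta>0$ is an arbitrarily small constant, on which implied constants may depend. Inequalities are claimed for large $s$. We pass to subsequences when separating cases or arguing by contradiction.

### A. Exponential clocks

For regimes (a) and (b) we let each positive test also reveal its earliest defective in a random order. Exponential ranks are a known device in size estimation [14], and tests that return a defective were studied in [15]. Here we choose the law of the ranks separately for the two hypotheses, so that the revealed data are useless for a pool of the optimal size.

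Fix a strategy with $N$ tests and a number $\lambda>0$. Under the measure $Q$, the elements have independent exponential clocks $\xi_j$ of rate $\lambda$, and $S=\{j:\xi_j<1\}$. For a positive continuous function $r$ on $[0,1]$, let $P_r$ be the measure under which the clocks are independent with hazard rate $\lambda r(u)$ at time $u\le1$. Under $P_r$ the set $S$ is Bernoulli of density $1-\exp(-\lambda\int_0^1r)$.

Put $\tau_i=\min\{1,\min_{j\in A_i}\xi_j\}$. The *witness* of a positive test is the element whose clock is $\tau_i$. The *record* $\mathcal E$ lists the values $\tau_i$ and the witnesses. It determines the decision, although the strategy itself sees only binary outcomes. Let $\ell_j=\max\{\tau_i:j\in A_i\}$, with $\ell_j=0$ for untested elements, and define
$$W(f)=\sum_{j\text{ a witness}}f(\xi_j),\qquad V(f)=\lambda\sum_{j=1}^t\int_0^{\ell_j}f,\qquad J_f(x)=\int_0^1f(u)\,xe^{-xu}\,du.$$

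By induction on the tests, a given record occurs exactly when its witnesses have the recorded clocks and every other element has $\xi_j>\ell_j$. The likelihood ratio of $P_r$ to $Q$ on records is therefore
$$Z_r=\exp\big(W(\ln r)-V(r-1)\big).\tag{2}$$
Write $h_r=r-1-\ln r$.

**Lemma 1.** *Let $h\ge0$ be continuously differentiable on $[0,1]$.*

*(i) $\mathbb E_QV(h)\le N\sup_xJ_h(x)$. For a non-adaptive strategy, also $\mathbb E_QV(h)\le\sum_iJ_h(\lambda|A_i|)$.*

*(ii) If $h$ is nondecreasing and $J_h'(y)=0$, then $J_h(x)\le J_h(y)$ for all $x\ge0$.*

*(iii) If $|\ln r|\le\omega$ and $0<z\le N/4$, then $\ln Z_r\ge-V(h_r)-2\omega\sqrt{zN}$ with $Q$-probability at least $1-e^{-z}$.*

*Proof.* (i) The non-adaptive bound follows from $V(h)\le\sum_i\lambda|A_i|\int_0^{\tau_i}h$. This inequality remains true when $A_i$ is replaced by the set $A_i'$ of its elements lying in no earlier negative pool. Given the first $i-1$ binary outcomes, the clocks outside the negative pools are independent exponentials conditioned on a decreasing event. By Harris's inequality, $\tau_i>u$ has conditional probability at most $e^{-\lambda|A_i'|u}$. So the $i$th term has conditional mean at most $J_h(\lambda|A_i'|)$.

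(ii) Integration by parts gives $J_h(x)=h(0)-h(1)e^{-x}+\int_0^1h'(u)e^{-xu}du$. Hence
$$e^xJ_h'(x)=h(1)-\int_0^1uh'(u)e^{x(1-u)}du,$$
which is nonincreasing in $x$.

(iii) Put $f=\ln r$ and $\theta=\omega^{-1}\sqrt{z/N}$, so that $|\theta f|\le1/2$. There are at most $N$ witnesses, and $\ln(1-x)\ge-x-x^2$ for $|x|\le1/2$. Thus (2) gives $\ln Z_{1-\theta f}\ge\theta(V(f)-W(f))-z$. Since $\mathbb E_QZ_{1-\theta f}=1$, Markov's inequality shows that $V(f)-W(f)\le2\omega\sqrt{zN}$ with probability at least $1-e^{-z}$. Finally, $-\ln Z_r=V(h_r)+V(f)-W(f)$. ∎

### B. Proof of Theorem 1 in regime (a)

*One pool.* Let $D_\rho(x)=d(e^{-x}\|e^{-\rho x})$ for $\rho\in[1/(2\alpha),2\alpha]$. This function and its derivative in $\rho$ vanish at $\rho=1$. Its second derivative in $\rho$ is $(1-e^{-x})x^2e^{\rho x}/(e^{\rho x}-1)^2$, which is positive and tends to zero uniformly as $x\to0$ or $x\to\infty$. So there is a compact interval $\mathcal Y\subset(0,\infty)$ such that $D_\rho(x)<D_\rho(1)$ whenever $x\notin\mathcal Y$ and $\rho\ne1$. It follows that
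$$C(\alpha')=\max_{1\le g\le\alpha'}\ \max_{y\in\mathcal Y}\ \min\{D_{1/g}(y),D_{\alpha'/g}(y)\}\qquad(1<\alpha'\le2\alpha).$$
In particular, the maximum defining $C$ is attained and $C$ is continuous.

For $y\in\mathcal Y$ put
$$\kappa=\frac{1-e^{-\rho y}}{1-e^{-y}},\qquad r_{\rho,y}(u)=\frac{\kappa e^{-yu}}{1-\kappa(1-e^{-yu})},\qquad h_{\rho,y}=h_{r_{\rho,y}}.$$
Then $\int_0^1r_{\rho,y}=\rho$, and $|\ln r_{\rho,y}|$ is uniformly bounded. Since $1/r_{\rho,y}(u)=1+(\kappa^{-1}-1)e^{yu}$, the function $h_{\rho,y}$ is nondecreasing.

The number $J_{h_r}(x)$ is the divergence between the laws of $\min\{1,\xi\}$ for hazard rates $x$ and $xr$. Retaining only the indicator of $\xi<1$ gives, by data processing,
$$J_{h_{\rho,y}}(x)\ge D_\rho(x),\quad\text{with equality at }x=y.\tag{3}$$
Equality holds because for $x=y$ the two densities have the constant ratio $\kappa$ on $[0,1)$.

*An arbitrary matrix.* Suppose that $N=\lfloor(1-\eta)L/C(\alpha)\rfloor$ non-adaptive tests suffice. Choose $\Delta=o(s)$ with $\Delta^2/(sL)\to\infty$, and define $\lambda_1,\lambda_2$ by
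$$t(1-e^{-\lambda_1})=s_1-\Delta,\qquad t(1-e^{-\lambda_2})=s_2+\Delta.$$
Then $C':=C(\lambda_2/\lambda_1)\to C(\alpha)$. For $\nu=1,2$ and $\lambda\in[\lambda_1,\lambda_2]$ put $\rho_\nu=\lambda_\nu/\lambda$ and
$$\Psi_\nu(\lambda)=\min_{y\in\mathcal Y}\sum_iJ_{h_{\rho_\nu,y}}(\lambda|A_i|).$$
These functions are continuous and nonnegative, and $\Psi_\nu(\lambda_\nu)=0$. We can therefore fix $\lambda$ with $\Psi_1(\lambda)=\Psi_2(\lambda)$.

We claim that this common value is at most $NC'$. At an endpoint it is zero. Otherwise let $y\in\mathcal Y$ maximize $\min\{D_{\rho_1},D_{\rho_2}\}$ over $(0,\infty)$. If one function is strictly smaller at $y$, its derivative vanishes there. If they are equal, their derivatives are neither both positive nor both negative. In either case some convex combination $D=\sum\theta_\nu D_{\rho_\nu}$ has $D'(y)=0$ and $D(y)\le C'$. For $h=\sum\theta_\nu h_{\rho_\nu,y}$, (3) gives $J_h(y)=D(y)$ and $J_h'(y)=0$. By Lemma 1(ii), $J_h\le C'$ everywhere. Thus $\sum\theta_\nu\Psi_\nu(\lambda)\le NC'$, proving the claim.

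Let $r_1,r_2$ be the functions attaining the two minima. By Lemma 1(i) and Markov's inequality, each event $V(h_{r_\nu})\le(1+\eta)NC'$ has $Q$-probability at least $\eta/2$. The pools are fixed, so both events are decreasing in the clocks, and they occur together with probability at least $\eta^2/4$. Lemma 1(iii) with $z=\sqrt L$ now gives
$$\mathbb E_Q\min\{Z_{r_1},Z_{r_2}\}\ge\exp\big(-(1-\eta^2)L-o(L)\big).$$
The left side is at most $P_{r_1}\{\text{accept }H_1\}+P_{r_2}\{\text{accept }H_0\}$. By Chernoff's bound, $P_{r_1}\{|S|>s_1\}$ and $P_{r_2}\{|S|<s_2\}$ are $o(\varepsilon)$. So this sum is at most $3e^{-L}$, a contradiction. ∎

### C. Proof of Theorem 1 in regime (b)

Put $b_0=8sL/(c^2+8sL)\le2/5$, so that $N_0=b_0s/I$. Suppose that $N=\lfloor(1-\eta)N_0\rfloor$ adaptive tests suffice, and let $b=(1-\eta^2)b_0$. Choose $\lambda$ so that $\mathbb E_Q|S|=s_0:=s+c/2$. Let
$$v(u)=\frac{x_*e^{x_*u}}{e^{x_*}-1}.$$
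Then $\int_0^1v=1$ and $v\ge2-x_*>2/5$. By Cauchy–Schwarz, $J_{v^2}(x)\ge x^2/(e^x-1)$, with equality at $x_*$. Hence $J_{v^2}'(x_*)=0$, and Lemma 1(i),(ii) give $\mathbb E_QV(v^2)\le IN$.

With probability at least $\eta/2$ we therefore have $V(v^2)\le bs$, and then $V(v)/s\le b/(2-x_*)<0.99$. By pigeonholing, there is a number $a\in[0,b/(2-x_*)]$ such that
$$V(v^2)\le bs,\qquad|V(v)/s-a|\le L^{-1/4}\tag{4}$$
holds with probability $\Omega(L^{-1/4})$. Set
$$\delta=\frac{\eta^2}4,\qquad\gamma=\frac{(1+\delta)c}{2s(1-a)},\qquad r_\pm=1\pm\gamma v,$$
and write $P_\pm,Z_\pm$ for the corresponding measures and likelihood ratios. We have $\gamma\to0$, $\gamma^2N=O(L)$ and $h_{r_\pm}=(1+o(1))\gamma^2v^2/2$.

Let $G$ be the set of records satisfying (4), the conclusion of Lemma 1(iii) for both $r_\pm$ with $z=\sqrt L$, and
$$\big|\mathbb E_Q[\,|S|\mid\mathcal E]-s_0\big|\le cL^{-1/4}.$$
By Chebyshev's inequality the last condition fails with probability $O(L^{-1/2})$. Thus $Q(G)=\Omega(L^{-1/4})$, and on $G$
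$$\ln Z_\pm\ge-b\gamma^2s/2-o(L).\tag{5}$$

Given the record, under $P_\pm$ the non-witnesses are defective independently, with probabilities $1-\exp(-\lambda\int_{\ell_j}^1r_\pm)$. Since $\lambda\to0$, $\lambda t\sim s$ and $N=O(s)$, on $G$ we have
$$\mathbb E_\pm[\,|S|\mid\mathcal E]=\mathbb E_Q[\,|S|\mid\mathcal E]\pm\gamma\big(s-V(v)+o(s)\big)=s_0\pm\frac{(1+\delta)c}2+o(c).$$
The conditional variance is $O(s)=o(c^2)$. Hence there are deterministic intervals $K_\pm$ of length $o(c)$, centred at $s_0\pm(1+\delta)c/2$, such that
$$P_\pm\{|S|\in K_\pm\mid\mathcal E\}\ge1/2\quad\text{on }G.\tag{6}$$
Sizes in $K_-$ satisfy $H_0$, and sizes in $K_+$ satisfy $H_1$.

Without conditioning, $|S|$ is binomial with mean $s_0\pm\gamma s+o(c)$. This mean is at distance at least $a\gamma s-o(c)$ from $K_\pm$. As $ac^2/s=O(L)$, Chernoff's bound gives
$$P_\pm\{|S|\in K_\pm\}\le\exp\big(-a^2\gamma^2s/2+o(L)\big).\tag{7}$$
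Given its size, $S$ is uniform under both measures. Each record leads to a decision that is wrong on one of $K_\pm$, so by (6)
$$\varepsilon\sum_\pm P_\pm\{|S|\in K_\pm\}\ge\sum_\pm P_\pm\{\text{error},\ |S|\in K_\pm\}\ge\tfrac12\mathbb E_Q\big[\mathbf 1_G\min\{Z_+,Z_-\}\big].$$
Substituting (5) and (7), we obtain
$$L-o(L)\le(1+\delta)^2\frac{c^2}{8s}\cdot\frac{b-a^2}{(1-a)^2}\le(1+\delta)^2\frac{c^2}{8s}\cdot\frac b{1-b}\le(1+\delta)^2(1-\eta^2)L.$$
The middle inequality is equivalent to $(a-b)^2\ge0$. Since $(1+\delta)^2(1-\eta^2)<1$, this is a contradiction. ∎

### D. Proof of Theorem 1 in regime (c)

In this regime $c=o(s)$, $\Lambda\to\infty$ and $\Lambda=o(s)$. From $se^{-\Lambda}=c/(e^{L/c}-1)$ we get
$$e^{-L/c}\max\{c,c^2/L\}\le se^{-\Lambda}\le\min\big\{c^2/L,\ e^{-L/c}(c+c^2/L)\big\}.\tag{8}$$

We reveal most defectives in advance. Let $S'$ be a random set with a permutation-invariant law and $|S'|\le s-s/\Lambda$. Let $S$ be a uniformly random $s$-set containing $S'$, and run the strategy on $S$. Call a tested pool *open* if it misses $S'$. Let $U$ be the set of elements outside $S'$ that lie in no open pool.

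**Lemma 2.** *Suppose that $e_{s_1}+e_{s_2}\le2\varepsilon$.*

*(i) If $m\ge\max\{4c,\,te^{-(1-\eta)\Lambda}\}$ for a fixed $\eta>0$, then $\Pr\{|U|\ge m\}$ does not tend to $1$.*

*(ii) For a non-adaptive strategy, $\Pr\{|U|\ge c\}\le2\varepsilon(t\Lambda/s)^c$.*

*Proof.* Condition on $S'$ and put $n=t-|S'|$, $k=s-|S'|$ and $q=k/n$. Then $s/(t\Lambda)\le q\le s/t$. Adding $k$ or $k+c$ random elements to $S'$ produces, unconditionally, a uniform set of size $s_1$ or $s_2$.

Let $m\le n$ be an integer. Simulate the strategy by inspecting, one at a time, the uninspected elements of each open pool. After the last test, inspect the remaining elements outside $S'$ in increasing order. Allow only $n-m$ inspections in total. Their results form a binary string. This string determines whether $|U|\ge m$, and if so it also determines the decision.

A string with $k-h$ defectives has probability $\binom mh/\binom nk$ for size $s_1$, and $\binom m{h+c}/\binom n{k+c}$ for size $s_2$. In particular, for size $s_1$ the variable $h$ is hypergeometric, with mean $\mu=mq$ and variance at most $\mu$. The ratio of the second probability to the first is
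$$R=\prod_{i=1}^c\frac{(m-h-i+1)_+\,(k+i)}{(h+i)(n-k-i+1)}\ge\Big(\frac{(m-h-c)_+\,q}{(h+c)(1-q)}\Big)^c.$$
Averaging over $S'$ and the strings for size $s_1$ gives
$$2\varepsilon\ge\mathbb E\big[\mathbf 1\{|U|\ge m\}\min\{1,R\}\big].\tag{9}$$

(i) Round $m$ up and suppose that $\Pr\{|U|\ge m\}\to1$. By (8),
$$\mu\ge\Lambda^{-1}e^{\eta\Lambda-L/c}\max\{c,c^2/L\}.$$

First let $L/c\le\eta\Lambda/2$. Then $\mu\ge\Lambda^4\max\{c,c^2/L\}$, so $\delta=c/\mu+\Lambda/\sqrt\mu$ satisfies $\delta\to0$ and $c\delta=o(L)$. By Chebyshev's inequality, $h+c\le(1+\delta)\mu$ with probability $1-o(1)$. In that case $R\ge((1-\delta)/(1+\delta))^c=e^{-o(L)}$. Now (9) gives $2e^{-L}\ge(1-o(1))e^{-o(L)}$, which is impossible for $L\ge\ln3$.

Next let $L/c>\eta\Lambda/2$. With probability at least $1/2-o(1)$, both $|U|\ge m$ and $h\le2\mu\le m/4$. In that case
$$\min\{1,R\}\ge\Big(\frac{\min\{1,\mu/c\}}6\Big)^c\ge\varepsilon\Big(\frac{e^{\eta\Lambda/2}}{6\Lambda}\Big)^c,$$
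which again contradicts (9).

(ii) Here $S'$ determines $U$. Take $m=c$ in (9) and retain only $h=0$. For each $S'$ with $|U|\ge c$, the contribution is
$$\binom{n-c}k\Big/\binom n{k+c}=\prod_{i=0}^{c-1}\frac{k+c-i}{n-i}\ge q^c.\qquad∎$$

**Adaptive strategies.** Put $\Lambda'=\min\{\Lambda,\ln(t/s)\}$ and suppose that $N\le(1-2\eta)s\Lambda'/\ln2$. Take $S'$ uniform of size $s-\lceil s/\Lambda\rceil$.

Given $S$, each positive pool is open with probability at most $2/\Lambda$. With probability $1-o(1)$, therefore, at most $N/\sqrt\Lambda$ positive pools are open. The set $U\cup S'$ is the complement of the union of the open pools, so it is determined by the outcomes and the list of open positive pools. Thus, with probability $1-o(1)$, it belongs to a fixed family of at most $2^{(1+o(1))N}$ sets.

Let $m=te^{-(1-\eta)\Lambda'}$, and note that $m/s\to\infty$. A fixed set of size at most $2m$ contains $S'$ with probability at most
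$$(2m/t)^{|S'|}=\exp\big(-(1-\eta-o(1))s\Lambda'\big).$$
By the union bound, $|U|\ge2m-s\ge m$ with probability $1-o(1)$. This contradicts Lemma 2(i).

**Non-adaptive strategies.** Suppose that $N\le(1-\eta)\min\{t,s\Lambda/\ln^22\}$. Steps 1 and 2 adapt the method of disguised elements from [16], [5], [3], [4]. We need its losses to be polynomial in $\Lambda$, which may grow much more slowly than $\ln s$.

*Step 1: cleaning.* Restricting the matrix to a uniformly random set of columns of a given size preserves the mean of $e_{s_1}+e_{s_2}$. We may therefore assume $t\le s\Lambda^2$. Let $S'=S^0\cup S^1$, where $S^0,S^1$ are independent Bernoulli sets of densities $\eta s/(8t)$ and $p=(1-\eta/4)s/t$. The event $|S'|>s-s/\Lambda$ has probability $e^{-\Omega(s)}=o(\varepsilon)$. We condition on its complement only when applying Lemma 2.

Expose $S^0$, and delete its elements and the pools that meet it. Delete all elements of the remaining pools of size above $\Lambda^3$. Their expected number is at most
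$$N\max_{k\ge\Lambda^3}ke^{-\eta k/(8\Lambda^2)}=o(t).$$
Then delete the elements that lie in more than $\Lambda^4$ remaining pools. There are at most $N/\Lambda$ of them. With probability $1-o(1)$ we have deleted $o(t)$ elements. Fix such an $S^0$.

Finally, while some pool has at most one element left, delete the pool and that element. This removes at least as many pools as elements. We are left with $t'=\Omega(t)$ elements and $N'$ pools of sizes between $2$ and $\Lambda^3$, where $N'/t'\le(1+o(1))N/t$. From now on, pools and elements refer to this reduced design. An element belongs to $U$ if it is outside $S^1$ and all its pools meet $S^1$.

*Step 2: candidates.* Put $p'=(1-\eta/4)p$ and
$$w(j)=-\sum_{A\ni j}\ln\big(1-e^{-p'(|A|-1)}\big).$$
Since $-x\ln(1-e^{-x})\le\ln^22$, each pool contributes to $\sum_jw(j)$ at most
$$\frac{\ln^22}{p'}-\ln(1-e^{-p'})=(1+o(1))\frac{\ln^22}{p'}.$$
So the average of $w$ is at most $(1-\eta/2)\Lambda$, and $\Omega(t)$ elements have $w(j)\le(1-\eta/4)\Lambda$.

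Select each of these independently with probability $1/\Lambda$. Discard a selected element if one of its pools $A$ contains more than $\eta(|A|-1)/4$ other selected elements. The expected number discarded is at most
$$\frac N\Lambda\max_{k\ge2}k\big(2\Lambda^{-\eta/4}\big)^{k-1}=o(t/\Lambda).$$
Hence there is a set $\mathcal I$ of $\Omega(t/\Lambda)$ such elements with $|A\setminus\mathcal I|\ge(1-\eta/4)(|A|-1)$ for every pool $A$ meeting $\mathcal I$.

For $j\in\mathcal I$, let $F_j$ be the increasing event that every pool containing $j$ meets $S^1\setminus\mathcal I$. With $m=te^{-(1-\eta/5)\Lambda}$, Harris's inequality gives
$$\Pr F_j\ge e^{-w(j)}\ge4m/|\mathcal I|.$$
The events $F_j$ and $F_j\cap\{j\notin S^1\}$ depend only on $j$ and the elements sharing a pool with it. Each such neighbourhood has at most $\Lambda^7$ elements and meets at most $\Lambda^{14}$ neighbourhoods. A sum of indicators of either kind, over distinct $j$, therefore has variance at most $\Lambda^{14}$ times its mean.

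*Step 3: the contradiction.* If $m\ge c\Lambda^{15}$, Chebyshev's inequality gives $|U|\ge m$ with probability $1-o(1)$, contrary to Lemma 2(i).

Otherwise (8) gives $c\Lambda^{15}>m\ge ce^{\eta\Lambda/5-L/c}$. Thus $c=O(L/\Lambda)=o(|\mathcal I|)$, and we can choose $c$ disjoint subsets of $\mathcal I$ of size at least $|\mathcal I|/(2c)$. By the second moment inequality, in each subset some $F_j$ occurs with probability at least
$$\frac{2m/c}{2m/c+\Lambda^{14}}\ge\frac m{c\Lambda^{16}}.$$
Apply Harris's inequality to these $c$ events. They are independent of $S^1\cap\mathcal I$, so the first successful elements of the $c$ subsets all avoid $S^1$ with conditional probability $(1-p)^c$. Altogether,
$$\Pr\{|U|\ge c\}\ge(1-o(1))\Big(\frac m{2c\Lambda^{16}}\Big)^c-o(\varepsilon)\ge\varepsilon e^{c\eta\Lambda/6}.$$
But Lemma 2(ii) bounds this probability by $2\varepsilon\Lambda^{3c}$. This contradiction completes the proof of Theorem 1. ∎

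### E. Proof of Theorem 2 in regimes (a) and (b)

Take $N=\lceil(1+\eta)N_0\rceil$ disjoint pools of size $\lfloor xt/s\rfloor$. Let $Y$ be the number of negative outcomes, and accept $H_1$ when $Y<T$. This event is increasing in $S$, so it suffices to bound $e_{s_1}$ and $e_{s_2}$.

Let $\Pr_\nu$ refer to a Bernoulli set of density $s_\nu/t$, for which the outcomes are independent. Monotonicity and the central limit theorem for $|S|$ give
$$e_{s_1}\le3\Pr\nolimits_1\{Y<T,\ 0\le|S|-s_1\le\sqrt{s_1}\},\qquad e_{s_2}\le3\Pr\nolimits_2\{Y\ge T,\ 0\le s_2-|S|\le\sqrt{s_2}\}.\tag{10}$$

In regime (a), let $x,q$ attain $C(\alpha)$ and put $T=qN$. The pools fit into $[t]$ because $N=o(s)$. By Chernoff's bound both errors are at most $3e^{-(C(\alpha)-o(1))N}\le\varepsilon$.

In regime (b), take $x=x_*$, $q=e^{-x_*}$ and $b=IN/s$. The pools fit for small $\eta$, because $N_0x_*/s\le0.4/(2-x_*)<1$. Let $T$ be the midpoint of the two means of $Y$. Its distance from each is $\Delta\sim Nx_*qc/(2s)$.

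Put $\kappa=Nx_*q/s$. Since $\kappa\sqrt{s_2}=o(\Delta)$, each event in (10) forces $Y+\kappa|S|$ to deviate from its mean by $(1-o(1))\Delta$. This variable is a sum of independent contributions from the pools and the untested elements. Its variance is
$$\sigma^2\sim Nq(1-q)-2\kappa Nx_*q+\kappa^2s=Nq(1-q)(1-b).$$
The number of defectives in a pool has uniformly bounded exponential moments, and $\kappa^3s=O(N)$. So the centred logarithmic moment generating function at $\theta\to0$ equals $\theta^2\sigma^2/2+O(|\theta|^3N)$. Taking $|\theta|=\Delta/\sigma^2=O(c/s)$, we bound both errors by
$$6\exp\Big(-(1-o(1))\frac{\Delta^2}{2\sigma^2}\Big)=6\exp\Big(-(1-o(1))\frac{c^2}{8s}\cdot\frac b{1-b}\Big)\le6e^{-(1+\eta-o(1))L}\le\varepsilon.\qquad∎$$

### F. Proof of Theorem 2 in regime (c)

Individual testing gives $N^*\le t$, and binary splitting gives $N^*_{\rm ad}\le(1+o(1))s\log_2(t/s)$. It remains to achieve $(1+O(\eta))\beta s\Lambda$ tests, where $\beta=1/\ln2$ in the adaptive case and $\beta=1/\ln^22$ in the non-adaptive case.

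The following counter combines random buckets, as in [11], with a layered version of the near-constant column design and the definite-defectives decoder analysed in [6].

**Lemma 3.** *Let $k,\Lambda\to\infty$ with $\Lambda=o(k)$, and let $j_0=o(k)$. On any population there is a randomized procedure with at most $(1+5\eta)\beta k\Lambda$ tests whose output always satisfies $0\le\hat n\le|S|$, and such that for every $S$ with $|S|\le k$,*
$$\Pr\{\hat n\le|S|-j\}\le\Big(\frac{ke^{-(1+\eta)\Lambda}}j\Big)^j+e^{-\Omega(k)}\qquad(1\le j\le j_0).$$

*Proof.* Put $\pi=e^{-(1+2\eta)\Lambda}$. Assign the elements independently and uniformly to $m=\lceil k/\pi\rceil$ buckets, and call a bucket *occupied* if it contains a defective. Placing the defectives in turn, we see that at least $i$ of them land in already occupied buckets with probability at most $\binom ki\pi^i$. In the adaptive case, count the occupied buckets by binary splitting, stopping at $k$. This proves the lemma in that case.

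In the non-adaptive case use $w=\lceil(1+4\eta)\Lambda/\ln2\rceil$ independent layers. Each layer assigns the buckets independently and uniformly to $M=\lceil k/\ln2\rceil$ cells, and every cell is tested. A bucket is a *suspect* if all its cells are positive. It is *confirmed* if it is the only suspect in one of its cells. Confirmed buckets are occupied, and we output their number.

Occupying further buckets only creates more suspects. To bound the number of occupied but unconfirmed buckets, we may therefore assume that exactly $k$ are occupied. Fix $\zeta\in(0,1/10)$ with $(1/2+4\zeta)^w\le e^{-(1+3\eta)\Lambda}$.

By the bounded differences inequality, the fraction of positive cells is within $\zeta$ of $1/2$ in every layer, except with probability $we^{-\Omega(k)}=e^{-\Omega(k)}$. Given such layers, the number of unoccupied suspects is binomial with mean $o(k)$. It is at most $\zeta k$ except with probability $e^{-\Omega(k)}$. Let $G$ be the event that both conditions hold.

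Fix $i\le j_0$ occupied buckets. Let $n_l$ of them share their cell in layer $l$ with no other occupied bucket. Condition on the cells of all occupied buckets and on the set of suspects. The cells of the unoccupied suspects are then independent and uniform among the positive cells of each layer. On $G$ a layer has at least $k/2$ positive cells. So the $i$ buckets are all unconfirmed with conditional probability at most $\prod_l(2\zeta)^{n_l}$.

To average this bound in one layer, place the other $k-i$ occupied buckets first. On $G$ they cover a fraction at most $1/2+\zeta$ of the cells. Then place the $i$ buckets in turn, giving each a factor:

- $1$ if it lands in a cell covered by the first $k-i$ buckets;
- $2\zeta$ if it opens a new cell;
- $(2\zeta)^{-1}$ otherwise.

The product of the factors is at least $(2\zeta)^{n_l}$. Each factor has conditional mean at most $1/2+\zeta+2\zeta+i/(2\zeta M)\le1/2+4\zeta$. Since the layers are independent, the probability that $G$ holds and at least $i$ occupied buckets are unconfirmed is at most $\binom ki\pi^i$.

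Combining the two sources of undercounting,
$$\Pr\{\hat n\le|S|-j\}\le\sum_{i=0}^j\binom ki\binom k{j-i}\pi^j+e^{-\Omega(k)}\le\Big(\frac{2ek\pi}j\Big)^j+e^{-\Omega(k)}.\qquad∎$$

We now build the strategy. Put $c'=\lceil\sqrt{12s(L+\ln\Lambda)}\rceil$, so that $c\le c'=o(s)$. By regime (b), $O(s)=o(s\Lambda)$ non-adaptive tests distinguish $|S|\le s$ from $|S|\ge s+c'$ with error at most $\varepsilon/\Lambda$. We run these alongside a finer test and accept $H_1$ if either does. It suffices that the finer test have error $o(\varepsilon)$ for sizes $n\le s$ and $s_2\le n\le s+c'$.

*Case $L\ge c/\Lambda^3$.* Apply Lemma 3 with $k=s+c'$ and $j_0=c'$, and accept $H_1$ when $\hat n>s$. There is no error under $H_0$. By (8),
$$\rho:=\frac{ke^{-(1+\eta)\Lambda}}c\le2(1+\Lambda^3)e^{-\eta\Lambda-L/c}=o(e^{-L/c}).$$
The errors for the sizes $s+j$ with $c\le j\le c'$ sum to at most $\sum_{j\ge c}\rho^j+e^{-\Omega(s)}=o(\varepsilon)$. Some fixed value of the random seed does at least as well.

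*Case $L<c/\Lambda^3$.* Here $\Lambda^3<s$. Split $[t]$ into an even number $B\sim s/\Lambda^2$ of blocks whose sizes $t_l$ differ by at most one. In each block use Lemma 3 with $k=\lceil(1+\eta)\Lambda^2\rceil$ and $j_0=1$. Fix its seed so that the probabilities of miscounting a uniform $i$-set, summed over $i\le k$, total at most $e^{-(1+\eta/2)\Lambda}$. This takes $(1+O(\eta))\beta s\Lambda$ tests in all. Let $\hat n$ be the sum of the outputs, and let $D_l\ge0$ be the undercount in block $l$.

First let $S$ be Bernoulli of density $y/t$, where $0\le y\le s+c'$. The variables $D_l$ are independent. The number $K$ of defectives in block $l$ is binomial with mean at most $(1+o(1))\Lambda^2$, and $D_l\le K$. For $\theta=\Lambda L/c\le\Lambda^{-2}$,
$$\mathbb E\big[D_l^2e^{\theta D_l}\big]\le k^2e^{\theta k}e^{-(1+\eta/2)\Lambda}+\mathbb E\big[K^2e^{\theta K};K>k\big]\le e^{-\Lambda},$$
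because the last expectation is $e^{-\Omega(\Lambda^2)}$. Hence
$$\ln\mathbb Ee^{\pm\theta(D_l-\mathbb ED_l)}\le\theta^2e^{-\Lambda}/2.$$
By (8), these bounds sum to at most $L$ over either half of the blocks. So the total undercount in a half deviates from its mean by more than $c/8$ with probability at most $2e^{L-\Lambda L/8}=o(\varepsilon)$.

Now take $y=n$ and condition on $|S|=n$. This multiplies the probability of an event depending on one half by at most
$$\frac{\max_i\Pr\{\mathrm{Bin}(t'',n/t)=i\}}{\Pr\{\mathrm{Bin}(t,n/t)=n\}}=O(1),$$
where $t''\sim t/2$ is the size of the other half. Put $\phi(y)=y-\sum_l\mathbb E_yD_l$, with expectations taken for the Bernoulli set. For a uniform $n$-set we have shown that $|\hat n-\phi(n)|\le c/4$ except with probability $o(\varepsilon)$.

Finally, let $f(i)=\mathbb E[D_l\mid K=i]$ and let $K'$ have law $\mathrm{Bin}(t_l-1,y/t)$. The same estimates give $\mathbb Ef(K'+1)=o(1)$, so
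$$\frac d{dy}\mathbb E_yD_l=\frac{t_l}t\,\mathbb E\big[f(K'+1)-f(K')\big]\le o(1)\frac{t_l}t.$$
Thus $\phi'\ge1-o(1)$ on $[0,s+c']$. Accepting $H_1$ when $\hat n>\phi(s)+c/2$ therefore has error $o(\varepsilon)$ for all the required sizes. This proves Theorem 2. ∎

## VII. Conclusion

We have found the first-order asymptotics of the number of group tests needed to distinguish at most $s$ from at least $s+c$ defectives in three regimes. For non-adaptive strategies with $\varepsilon\to0$, every parameter sequence satisfying (1) splits into these regimes along subsequences, apart from the window in which $c^2/(sL)$ is below $12$ and bounded away from zero.

The leading constant in that window remains open. Our results also leave aside fixed $\varepsilon$ in regimes (a) and (b), and error probabilities as small as $e^{-\Omega(s)}$. Finally, the converse in regime (a) uses the fact that the pools are fixed, and we do not know whether an adaptive strategy can exceed the exponent $C(\alpha)$.
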